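# Metric embedding from non-monotonic similarities: observability of point densities in spaces of constant curvature

Claude

*Autonomous unpublished manuscript*

**Abstract—** Calibration by correlation recovers the directions of a camera's pixels from similarities that are an unknown function $f$ of their distances. Its observability analysis assumes that $f$ is monotone, which real scenes need not ensure. We remove this assumption for a continuum of pixels in Euclidean, spherical, or hyperbolic space of dimension $m\ge2$, among solutions whose points have a density. For $m\ge3$, the true and competing functions may be any bounded measurable functions. For $m=2$ they must satisfy a Fourier decay condition, which holds for functions of bounded variation and for the correlation function of every square-integrable spherical scene. If the points fill a connected open set $S$, it suffices that $f$ is not almost everywhere constant on $(0,\operatorname{rad}S)$, and this radius is sharp. The points are then determined up to an isometry, a scale factor in flat space, and antipodal flips of pixels on the sphere. For an arbitrary density, the pixels that see an informative distance split into countably many rigid pieces, with one projective exception on the sphere.

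**Index Terms—** camera calibration, metric embedding, observability, non-monotonic similarities

## 1 INTRODUCTION

A central camera is calibrated once the direction of each pixel on the visual sphere is known. These directions can be sought in the statistics of the pixel streams [2]. If the camera's orientation is uniformly random, the correlation of two pixels is a function $f$ of the angle between them. The function depends on the scene and must be estimated along with the directions.

Censi and Scaramuzza [1, Proposition 8] analyze this problem for an open set of directions with connected closure, when $f$ is monotone and invertible near zero. They find that the directions are observable up to isometries on the sphere and in hyperbolic space, and up to an additional scale factor in Euclidean space. They also describe a room for which $f$ is not monotone, and leave the non-monotonic problem open.

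*Results for monotone similarities:* A monotone $f$ reveals the order of the distances. That this order determines the points was proved for Euclidean domains by Kleindessner and von Luxburg [3] and Arias-Castro [4]. It was extended to Euclidean sets with an interior point in [5], and to spherical ones by Coda and Arias-Castro [6]. Le Gouic [7] treats geodesic spaces. Without monotonicity, the order of the distances is no longer part of the data.

*Results without monotonicity:* Beckman and Quarles [8] showed that a self-map of $\mathbb R^m$, $m\ge2$, preserving one distance is an isometry. Heitzig [9] treats continuous maps on $\mathbb R^m$ that preserve equality of distances. In spatial statistics, Perrin and Meiring [10] identify a deformed isotropic model under either strict monotonicity or differentiability assumptions. Araya and De Castro [11] allow a non-monotone $f$ for points uniformly distributed on the whole sphere, under a spectral gap condition.

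*Contribution:* We prove observability with no monotonicity or continuity assumption on $f$. The density of the points is unknown, and two solutions are related only by having the same similarities almost everywhere. For connected open sets we find the sharp range of distances on which $f$ must vary (Proposition 8). For arbitrary densities we describe all ambiguities of the pixels that see an informative distance (Proposition 9). In particular, every nonconstant scene makes the calibration observable up to isometries and antipodal flips. To our knowledge these results are new.

There are two restrictions. Competing solutions must have a density, which the monotone theory does not require but which cannot simply be dropped here (Example 7). In dimension two, both functions must satisfy the condition of Definition 2.

*Paper outline:* Section 2 states the problem and Section 3 discusses the condition in dimension two. Section 4 describes the symmetries and states the results. Section 5 concludes, and Appendix A contains the main proofs.

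## 2 PROBLEM FORMULATION

Let $\mathbb M$ be one of the *model spaces* $\mathbb R^m$, $\mathbb S^m$, $\mathbb H^m$, with $m\ge2$, curvature $0$, $1$ or $-1$, and geodesic distance $d$. Put $J=(0,\pi)$ on the sphere and $J=(0,\infty)$ otherwise. The pixels form a standard probability space $(\Omega,\mu)$.

**Problem 1.** Given a symmetric measurable $Y:\Omega\times\Omega\to\mathbb R$, find a measurable $s:\Omega\to\mathbb M$ whose law has a density $p$, and an admissible function $f$, such that
$$Y(\omega,\eta)=f\big(d(s(\omega),s(\eta))\big)\quad\text{for almost every }(\omega,\eta).\tag{1}$$

**Definition 2.** For $m\ge3$, every bounded Borel function $f$ is *admissible*. For $m=2$ we also require that $\widehat{\chi f}(\nu)=O(|\nu|^{-1/2})$ as $|\nu|\to\infty$, for every $\chi\in C_c^\infty(J)$.

Throughout, $(s,f)$ and $(\tilde s,\tilde f)$ are two solutions for the same $Y$. The second may lie in any model space $\tilde{\mathbb M}$ of the same dimension. Objects attached to it carry a tilde.

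## 3 WHEN IS A SIMILARITY FUNCTION ADMISSIBLE?

**Proposition 3.** *For $m=2$, a bounded Borel function $f$ is admissible in each of these cases:*

1. *$f$ has locally bounded variation on $J$, for example if it is monotone;*
2. *$f$ is locally Hölder of exponent $1/2$ on $J$;*
3. *$\mathbb M=\mathbb S^2$ and $f(t)=\sum_k a_kP_k(\cos t)$, where $P_k$ are the Legendre polynomials and $\sum|a_k|<\infty$.*

*Proof:* For $g=\chi f$ we have $2|\hat g(\nu)|\le\|g-g(\cdot+\pi/\nu)\|_1$, which settles the first two cases. In the third, Lemma A-2(a) gives $\int(1+|\nu|)^{1/2}|\hat g|<\infty$. Take $\chi_1\in C_c^\infty$ with $\chi_1g=g$. Then $\hat g$ is a constant multiple of $\hat\chi_1*\hat g$, and the rapid decay of $\hat\chi_1$ gives the bound. $\square$

**Example 4.** A *scene* is a nonconstant luminance $\ell\in L^2(\mathbb S^2)$, normalized to mean zero and variance one. Let $R$ be a uniformly random rotation. By the addition theorem, the correlation of $\ell(Rx)$ and $\ell(Ry)$ is $f(d(x,y))$, where
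$$f(t)=\sum_{k\ge1}a_kP_k(\cos t)$$
and $a_k$ is the variance of the degree-$k$ component of $\ell$. Since $\sum a_k=1$, the function $f$ is continuous and admissible. Also $f(t)<1=f(0)$ for $0<t<\pi$, so $f$ is nonconstant on every interval $(0,\delta)$. Finally, $f(\pi)=1$ only if the scene is antipodally symmetric.

## 4 OBSERVABILITY ANALYSIS

We describe the ways in which two solutions can differ, and then state the results.

*Linear warping:* Adapting the term from [1], a *linear warping* is a bijection $h:\mathbb M\to\tilde{\mathbb M}$ that multiplies all distances by some $\lambda>0$. One exists only if $\tilde{\mathbb M}=\mathbb M$, and $\lambda=1$ unless the space is flat.

*Antipodal flips:* Suppose the points lie in a subset of $\mathbb S^m$ of diameter $D<\pi/2$. Let $\chi$ be smooth, equal to $1$ on $[0,D]$ and to $0$ on $[\pi/2,\pi]$. Replacing $s$ by $-s$ on any measurable set of pixels gives a solution, with $\tilde f(t)=(\chi f)(t)+(\chi f)(\pi-t)$. Below, the symbol $\pm$ allows an antipodal flip on the sphere and means $+$ in the other spaces.

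*Sliding:* The informative radius of [1] is replaced by a set of distances.

**Definition 5.** A distance $t\in J$ is *informative* if there is no neighborhood of $t$ on which $f$ is almost everywhere (a.e.) constant. The set of informative distances is $I(f)$.

Suppose the points lie in two compact clusters, and all distances between the clusters belong to $J\setminus I(f)$. Then a small isometry of one cluster leaves $Y$ unchanged.

A single informative distance can prevent this motion, even though the pairs at that distance form a null set. To measure these pairs, let $\Sigma_t=\{(x,y):d(x,y)=t\}$. Let $\sigma_t$ be the measure on $\Sigma_t$ given by volume in $x$ and area on the sphere of radius $t$ about $x$. It is symmetric, and $dx\,dy=d\sigma_t\,dt$. Let $\mu_x$ be the conditional law of $\omega$ given $s(\omega)=x$.

**Definition 6.** The *link measure* at distance $t\in J$ is
$$\Lambda_t=\int p(x)p(y)\,\mu_x\otimes\mu_y\;d\sigma_t(x,y).$$
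The set $\Omega_t$ consists of the pixels $\omega$ for which the sphere of radius $t$ about $s(\omega)$ meets $\{p>0\}$ in positive area. The set $\Omega_*$ of *active* pixels is the essential union of the $\Omega_t$ over $t\in I(f)$.

Thus $\mu\otimes\mu=\int\Lambda_t\,dt$, and both marginals of $\Lambda_t$ have the same null sets as $\mu$ restricted to $\Omega_t$. If $p_U$ is the density of the image of $\mu|_U$ under $s$, then $\Lambda_t(U\times V)=\int p_U(x)p_V(y)\,d\sigma_t$.

*Projective shear:* An invertible matrix $A$ defines a projective map $h(x)=Ax/|Ax|$ of $\mathbb S^m$. Its *dual* $h^*$ is the map defined by $A^{-T}$. Let $f$ be the indicator of $(0,\pi/2)$, and take two small caps with orthogonal centers. For $A$ near the identity, applying $h$ to one cap and $h^*$ to the other preserves $Y$. For a linear warping we put $h^*=h$. Let $\mathcal G$ consist of the linear warpings together with, when both spaces are spheres, the projective maps.

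*Solutions without a density:* These exist for all data.

**Example 7.** Take a perfect set $K\subset[0,1]$ of algebraically independent numbers [12], place it on a geodesic, and let $\tilde s:\Omega\to K$ be a Borel injection. Distinct unordered pairs have distinct distances. Hence any bounded symmetric Borel $Y$ satisfies (1) for a Borel $\tilde f$ vanishing outside $K-K$. This set is null by the Steinhaus theorem, since its difference set contains no nonzero rational. So $\tilde f$ is admissible.

*Main result:* Write $\operatorname{rad}S=\inf_{x\in S}\sup_{y\in S}d(x,y)$, which may be infinite.

**Proposition 8.** *Let $(s,f)$ solve Problem 1, with $p>0$ a.e. on a connected open set $S$ and $p=0$ elsewhere.*

- *Suppose $f$ is not a.e. constant on $(0,\operatorname{rad}S)$. Then every solution $(\tilde s,\tilde f)$ has $\tilde{\mathbb M}=\mathbb M$ and satisfies*
$$\tilde s(\omega)=\pm h(s(\omega))\quad\text{a.e.}\tag{2}$$
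*for one linear warping $h$. If the sign is constant, as it always is in $\mathbb R^m$ and $\mathbb H^m$, then $\tilde f(\lambda t)=f(t)$ for a.e. $t\in(0,\operatorname{diam}S)$.*
- *Suppose $f$ is a.e. constant on $(0,r)\subset J$ for some $r>\operatorname{rad}S$. Then there are solutions not of the form (2).*

This follows from a statement that needs neither openness nor connectedness.

**Proposition 9.** *Let $(s,f)$ and $(\tilde s,\tilde f)$ be any two solutions of Problem 1. There is a measurable map $\omega\mapsto h_\omega$ from $\Omega_*$ to $\mathcal G$, taking countably many values, such that $\tilde s(\omega)=h_\omega(s(\omega))$ a.e. on $\Omega_*$. For every $t\in I(f)$,*
$$h_\eta=\pm h_\omega^*\quad\text{for }\Lambda_t\text{-a.e. }(\omega,\eta).\tag{3}$$
*Moreover, $h_\omega$ is a linear warping a.e. on $\Omega_t$, unless $\mathbb M=\mathbb S^m$ and $t=\pi/2$.*

**Corollary 10.** *Consider two solutions of Problem 1.*

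*(a) Suppose that for every partition of $\Omega$ into sets $U,V$ of positive measure there is $t\in I(f)$, with $t\ne\pi/2$ on the sphere, such that $\Lambda_t(U\times V)>0$. Then (2) holds.*

*(b) This hypothesis holds if $(0,\delta)\subset I(f)$ and the support of $p$ cannot be split into two nonempty parts at distance at least $\delta$. It holds for every density if $I(f)=J$.*

*(c) Suppose (2) holds on the sphere, the support of $p$ is connected, and the limits $\tilde f(0+)$ and $\tilde f(\pi-)$ exist and differ. Then the sign in (2) is a.e. constant.*

*Proof:* Propositions 8 and 9 and Corollary 10 are proved in Section A-6. $\square$

The hypotheses of [1, Proposition 8] imply those of (b), and (c) rules out flips when $\tilde f$ is monotone and invertible near zero. So, among solutions with a density, we recover the conclusions of [1] for these spaces. Table 1 summarizes what remains without monotonicity.

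Table 1: Possible ambiguities under the first hypothesis of Proposition 8

| space, $m\ge2$ | scale observable? | ambiguities |
|---|---|---|
| $\mathbb R^m$ | no | isometries, scaling |
| $\mathbb H^m$ | yes | isometries |
| $\mathbb S^m$ | yes | isometries, antipodal flips |

*Cameras:* Example 4, Proposition 8 and Corollary 10(c) combine as follows.

**Corollary 11.** *Let the pixel directions have a density that is positive a.e. on a connected open set $S\subset\mathbb S^2$ and zero elsewhere. Let $Y$ be the correlation produced by any scene. Suppose a second camera, whose directions have a density, produces the same $Y$ in a scene that is not antipodally symmetric. Then the two cameras differ a.e. by one orthogonal transformation.*

*Random samples:* Draw infinitely many points independently from $p$, and observe only the law of their similarity matrix. Two models with the same law have the same homomorphism densities. Bounded symmetric kernels with the same homomorphism densities agree a.e. after pulling back by measure-preserving maps from $[0,1]$ [13]. The two models therefore solve one instance of Problem 1, and the results above apply. For $0\le f\le1$, the same holds if only the law of the random graph with these edge probabilities is observed.

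## 5 CONCLUSIONS

In the model spaces of dimension at least two, observability among admissible solutions with a density does not depend on monotonicity. On a connected open set, one informative distance below its radius is enough. The only new ambiguity there is the antipodal flip. The dimension matters: on the line, with $f=\cos$, each point can be shifted by its own multiple of $2\pi$.

*Future work:* We do not know whether the Fourier condition for $m=2$ is necessary. It is used only to obtain Lemma A-4. We have not treated the borderline case $\inf I(f)=\operatorname{rad}S$, variable curvature, or error rates for finitely many pixels.

## APPENDIX A: PROOFS

We first show that two solutions are related by countably many $C^1$ maps. We then replace these maps by analytic germs and classify the germs. Deriving regularity from a measurable functional equation is a classical strategy; see Járai [14].

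### A-1 Two steps along links

Fix $t\in J$, and consider the manifold of triples $(y,x,\bar y)$ with $d(x,y)=d(x,\bar y)=t$. Its projection to $(y,\bar y)$ is a submersion wherever the directions from $x$ to $y$ and to $\bar y$ are linearly independent. Since $m\ge2$, this holds almost everywhere.

Define the *two-step measure* on triples $(\eta,\omega,\bar\eta)$ as $\mu(d\omega)\Lambda_t(\omega,d\eta)\Lambda_t(\omega,d\bar\eta)$. Here $\Lambda_t(\omega,\cdot)$ is the integral of $p(y)\mu_y$ over the sphere of radius $t$ about $s(\omega)$. By the submersion property, its $(\eta,\bar\eta)$-marginal is absolutely continuous with respect to $\mu\otimes\mu$.

**Lemma A-1.** *Let $u,v$ be measurable maps from $\Omega$ to a standard Borel space. For $\Lambda_t$-a.e. pair with $u(\omega)=v(\eta)$, the common value is an atom of the law of $v$.*

*Proof:* Otherwise, the event that $v(\eta)=v(\bar\eta)$ and this value is not an atom has positive two-step measure. By Fubini's theorem this event is $\mu\otimes\mu$-null, a contradiction. $\square$

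Take both maps to be $\tilde s$ modulo sign, whose law has no atoms. We obtain
$$\tilde d(\tilde s(\omega),\tilde s(\eta))\in\tilde J\quad\text{for }\Lambda_t\text{-a.e. }(\omega,\eta).\tag{4}$$

### A-2 Averaging over spheres

Put $\alpha=(m-1)/2$. Let $\mathcal A$ be the Beurling algebra of functions on $\mathbb R$ with finite norm
$$\|u\|_{\mathcal A}=\frac1{2\pi}\int(1+|\nu|)^\alpha|\hat u(\nu)|\,d\nu.$$
This norm is submultiplicative and dominates the supremum norm, and $C_c^\infty$ is dense in $\mathcal A$. For functions supported in a fixed compact set, it is bounded by a constant times the $C^N$ norm, for any integer $N>\alpha+1$.

We need Wiener's lemma: *if $q\in\mathcal A$ has no zero on the support of $\zeta\in C_c^\infty$, then $\zeta=uq$ for some $u\in\mathcal A$.* Newman's argument [15] applies. Let $|q|\ge3\delta$ on that support, and choose $g\in C_c^\infty$ with $\|q-g\|_{\mathcal A}\le\delta$. Then $u=\sum_{k\ge0}(g-q)^k\zeta/g^{k+1}$ works, because its terms have norm $O((k+1)^N2^{-k})$.

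Write $\operatorname{sn}t$ for $t$, $\sin t$ or $\sinh t$, according to the space. We use the standard spectral description of the operator $M_t$ that averages over spheres of radius $t$ [16]. For $a,b\in L^2(\mathbb M)$ there is a complex measure $E$ on $[0,\infty)$, of total variation at most $\|a\|_2\|b\|_2$, such that $\int a\,M_tb=\int\Phi_\rho(t)\,dE(\rho)$. The spherical functions $\Phi_\rho$ are given by the Poisson and Mehler–Dirichlet formulas:
$$\Phi_\rho(t)=c_m(\operatorname{sn}t)^{2-m}\int_{-t}^te^{i\rho u}\Big(\int_u^t\operatorname{sn}\Big)^{\alpha-1}du.$$
On $\mathbb S^2$ we have $\Phi_{k+1/2}(t)=P_k(\cos t)$.

**Lemma A-2.** *Let $\chi\in C_c^\infty(J)$ and let $K\subset\mathbb M$ be compact.*

*(a) $\sup_{\rho\ge0}\|\chi\Phi_\rho\|_{\mathcal A}<\infty$.*

*(b) Let $k(x,y)$ be measurable and smooth in $y$, with $y$-derivatives of each order bounded uniformly for $x\in K$ and $y$ near $K$. For $a,b\in L^2(K)$, the function $q(t)=\int a(x)k(x,y)b(y)\,d\sigma_t$ satisfies $\|\chi q\|_{\mathcal A}\le C\|a\|_2\|b\|_2$. The constant depends only on $\chi$, $K$ and the bounds on $k$.*

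*Proof:* (a) For $t\in J$, the function $\int_u^t\operatorname{sn}$ is smooth, positive for $|u|<t$, and has simple zeros at $u=\pm t$. Split the integral using smooth cutoffs in $t-u$ and $t+u$. The interior part and its $t$-derivatives decay faster than any power of $\rho$. The two endpoint parts have the form
$$e^{\pm i\rho t}\int_0^\infty e^{\mp i\rho v}v^{\alpha-1}g(t,v)\,dv,$$
where $g$ is smooth and vanishes for large $v$. The last integral and its $t$-derivatives are $O((1+\rho)^{-\alpha})$ on $\operatorname{supp}\chi$, by the endpoint estimate for oscillatory integrals [17, Ch. VIII]. Multiplication by $e^{\pm i\rho t}$ increases the $\mathcal A$-norm by a factor of at most $(1+\rho)^\alpha$.

(b) For $k=1$, $q(t)$ is a constant multiple of $(\operatorname{sn}t)^{m-1}\int a\,M_tb$, so (a) applies. In general, a partition of unity and Fourier series in $y$ give, on $K\times K$,
$$k(x,y)=\sum_na_n(x)b_n(y),\qquad\sum_n\|a_n\|_\infty\|b_n\|_\infty\le C.\tag{5}$$
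Apply the case $k=1$ to each term. $\square$

**Lemma A-3.** *Let $f$ be admissible, let $\chi\in C_c^\infty(J)$, and put $Tb(x)=\int(\chi f)(d(x,y))\,b(y)\,dy$.*

*(a) For compact $K$, the operator $T$ is bounded from $L^2(K)$ to the Sobolev space $H^1(\mathbb M)$.*

*(b) Let $B,C$ be bounded Borel sets and $v$ a measurable unit vector field on $B$. Suppose $\langle v,\nabla Tb\rangle=0$ a.e. on $B$ for every $b\in L^2(C)$. If $\sigma_t(B\times C)>0$ and $\chi=1$ near $t$, then $t\notin I(f)$.*

*Proof:* The functional $L(u)=-\int\chi f\,u'$ on $C_c^\infty$ extends continuously to $\mathcal A$. For $m\ge3$ this holds because $\alpha\ge1$. For $m=2$ it follows from Parseval's identity and Definition 2. Fix $\chi_1\in C_c^\infty(J)$ equal to $1$ near $\operatorname{supp}\chi$.

(a) For a compactly supported vector field $W$, put
$$Q_{W,b}(r)=\chi_1(r)\int\langle W(x),\nabla_xd(x,y)\rangle\,b(y)\,d\sigma_r.$$
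The distance is smooth where it lies in $J$. Lemma A-2(b), with $a=|W|$, therefore gives $\|Q_{W,b}\|_{\mathcal A}\le C\|W\|_2\|b\|_2$ for supports in a fixed compact set. For smooth $W$ and $b$,
$$-\int(\operatorname{div}W)\,Tb=L(Q_{W,b}).$$
This follows by integration by parts when $\chi f$ is smooth, and by mollifying $\chi f$ in general. Also, $T$ is bounded on $L^2$ and enlarges supports by a bounded amount. This proves (a). By continuity, $\int\langle W,\nabla Tb\rangle=L(Q_{W,b})$ for all compactly supported $W,b\in L^2$.

(b) Put $q(r)=\chi_1(r)\int_{B\times C}\langle v,\nabla_xd\rangle^2d\sigma_r$, which belongs to $\mathcal A$. We have $q(t)>0$, since $\langle v,\nabla_xd\rangle$ vanishes only on a null subset of each sphere about $x$.

Given $\zeta\in C_c^\infty(J)$, expand $\zeta(d)\langle v,\nabla_xd\rangle$ as in (5). Then
$$L(\zeta q)=\sum_n\int_Ba_n\langle v,\nabla T(b_n1_C)\rangle=0.$$
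Since $q$ has compact support in $J$, density gives $L(uq)=0$ for all $u\in\mathcal A$. By Wiener's lemma, $L$ annihilates every test function supported close enough to $t$. Hence $f$ is a.e. constant near $t$. $\square$

### A-3 Differentiability

From here through Section A-5, fix $t\in I(f)$.

**Lemma A-4.** *Up to a null set, $\Omega_t$ is a countable disjoint union of sets on each of which $\tilde s=\varphi\circ s$, for a $C^1$ diffeomorphism $\varphi$ between open sets.*

*Proof:* Call a set of pixels a *cell* if it is defined by requiring that $s$ and $\tilde s$ lie in given balls from fixed countable bases, and that $p(s)$ and $\tilde p(\tilde s)$ are at most a given integer. Call two cells *separated* if the distances between their balls lie in compact subsets of $J$ and of $\tilde J$. By (4), the countably many products $U\times V$ of separated cells cover $\Lambda_t$-a.e. pair.

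Fix such a product. Choose cutoffs equal to $1$ near the two compact ranges of distances, and form $T$ and $\tilde T$ as in Lemma A-3. Let $\beta$ range over a countable uniformly dense set of continuous functions on the closed ball of $V$. The images of the measure $\beta(s)1_V\mu$ under $s$ and $\tilde s$ have bounded, compactly supported densities $b_\beta=\beta p_V$ and $\tilde b_\beta$. Integrating (1) against this measure gives
$$Tb_\beta(s(\omega))=\tilde T\tilde b_\beta(\tilde s(\omega))\quad\text{a.e. on }U.\tag{6}$$

Let $C=\{p_V>0\}$. Let $B$ be the part of $\{p_U>0\}$ where the gradients $\nabla Tb_\beta$ do not span the tangent space. Choose a measurable unit field on $B$ orthogonal to all of them. The $b_\beta$ are dense in $L^2(C)$, so both parts of Lemma A-3 together give $\sigma_t(B\times C)=0$. Summing over the products, we find that a.e. $\omega\in\Omega_t$ lies in the first cell of a separated pair whose gradients span at $s(\omega)$.

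An $H^1$ function and its gradient agree with those of a $C^1$ function outside a set of arbitrarily small measure [18, Ch. 6]. Apply this to both sides of (6), for $m$ choices of $\beta$ with independent gradients. Both $s$ and $\tilde s$ have densities. Hence $\Omega_t$ is covered, up to a null set, by countably many sets on which $F(s)=\tilde F(\tilde s)$, where $F$ is a $C^1$ coordinate chart and $\tilde F$ is $C^1$.

On such a set, $s=\Psi(\tilde s)$ with $\Psi=F^{-1}\circ\tilde F$. The critical values of a $C^1$ map between manifolds of equal dimension form a null set, which $s$ avoids almost surely. So $\Psi$ is invertible near $\tilde s(\omega)$ for a.e. $\omega$ in the set. A further countable subdivision finishes the proof. $\square$

Take two of these sets, say $U$ and $V$, possibly equal, with maps $\varphi$ and $\psi$. Put $B=\{p_U>0\}$, $C=\{p_V>0\}$ and $\tau(x,y)=\tilde d(\varphi x,\psi y)$. Then
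$$f(d(x,y))=\tilde f(\tau(x,y))\quad\text{a.e. on }B\times C.\tag{7}$$
By (4), at $\sigma_t$-a.e. point of $B\times C$ we have $\tau\in\tilde J$, so $\tau$ is $C^1$ nearby. The next lemma is an argument of Steinhaus type.

**Lemma A-5.** *At $\sigma_t$-a.e. point of $B\times C$, the differential of $\tau$ is a multiple of the differential of the distance $d$.*

*Proof:* Suppose not. Then some coordinate box, with $C^1$ coordinates $(r,u,z)$ where $r=d$ and $u=\tau$, meets $B\times C$ in positive $\sigma_t$-measure. Let $E_r$ be the slice of $B\times C$ at level $r$, viewed as a set of pairs $(u,z)$.

The map $r\mapsto1_{E_r}$ is continuous in $L^1$. Indeed, continuity is clear if $1_B$ and $1_C$ are replaced by continuous functions $a,b$ with values in $[0,1]$. The error of this replacement is at most a constant times $\|1_B-a\|_1+\|1_C-b\|_1$, uniformly in $r$, because the marginals of $\sigma_r$ are bounded multiples of volume.

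Hence $E_r\cap E_{\bar r}$ has positive measure for all $r,\bar r$ near $t$. By (7), for a.e. $r$ we have $f(r)=\tilde f(u)$ a.e. on $E_r$. So $f$ is a.e. constant near $t$, contradicting $t\in I(f)$. $\square$

### A-4 Passing to analytic germs

Let $Z\subset\Sigma_t\cap(B\times C)$ be the set, of full $\sigma_t$-measure, where $\tau\in\tilde J$ and the conclusion of Lemma A-5 holds. On $Z$, the derivative of $\tau$ along $\Sigma_t$ vanishes. This does not make $\tau$ locally constant, since $Z$ is only measurable. We therefore carry values of $\tau$ as parameters.

A *representation* of $\psi$ on a set $E$ is an identity
$$\psi(y)=\Theta(y,c(y))\quad(y\in E),$$
where $\Theta$ is real analytic, $c$ is a vector-valued $C^1$ map near $E$, and $Dc=0$ on $E$. Its *germ* at $y_0\in E$ is $y\mapsto\Theta(y,c(y_0))$.

**Lemma A-6.** *The set of $y$ for which $\{x:(x,y)\in Z\}$ has positive area is, up to a null set, a countable union of sets on which $\psi$ has a representation.*

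*Proof:* By exhaustion, it suffices to show that each subset $E_0$ of positive measure contains a set of positive measure with a representation.

Transport the covector $D_yd(x,y)$ by $\psi$, and let $n(x,y)$ be the unit vector at $\psi y$ dual to its direction. For fixed $y$, it is analytic in $x$. On $Z$, Lemma A-5 says that $n(x,y)$ is parallel to the gradient of $\tilde d(\varphi x,\cdot)$ at $\psi y$. Thus
$$\varphi x=\exp_{\psi y}\big(\epsilon\,\tau(x,y)\,n(x,y)\big),\qquad\epsilon\in\{1,-1\}.\tag{8}$$

Consider the analytic manifold of tuples $(y,x_1,y_1,\dots,x_m,y_m)$ with $d(x_k,y)=d(x_k,y_k)=t$. Call a tuple *good* if $y\in E_0$ and all the pairs $(x_k,y)$ and $(x_k,y_k)$ lie in $Z$. For a.e. $(x,y)\in Z$, the section of $Z$ at $x$ has positive area. Hence the good tuples have positive measure.

Outside a null set, the directions from $y$ to the $x_k$ are independent, and the projection to $(y,y_1,\dots,y_m)$ is a submersion, as in Section A-1. Complete this projection locally to analytic coordinates. By Fubini's theorem, we can fix every coordinate except $y$ so that the tuple is good for a set $E$ of values of $y$ of positive measure. Now the $y_k$ are fixed and the $x_k(y)$ are analytic. Shrink $E$ so that the sign $\epsilon_k$ in (8) for the pair $(x_k(y),y_k)$ is constant on it.

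Put $a_k(y)=\epsilon_k\tau(x_k(y),y_k)$ and $b_k(y)=\tau(x_k(y),y)$. Both are $C^1$ near $E$. Their derivatives vanish on $E$, because their arguments move within $\Sigma_t$. For $y\in E$, the point $w=\psi y$ solves the $m$ equations
$$\tilde d\Big(\exp_{\psi y_k}\big(a_k\,n(x_k(y),y_k)\big),\,w\Big)=b_k.$$
These are analytic in $(y,a,b,w)$. Their $w$-differentials are independent, since $\psi$ pulls them back to nonzero multiples of the $D_yd(x_k,y)$. The analytic implicit function theorem gives $\psi y=\Theta(y,a(y),b(y))$ for $y\in E$ near a density point of $E$. $\square$

Apply this to all pairs of sets from Lemma A-4. After a countable subdivision, each piece of $\Omega_t$ carries one representation. Denote its germ at $s(\omega)$ by $h_\omega$, so that $\tilde s(\omega)=h_\omega(s(\omega))$. Two $C^1$ maps that agree on a set have equal derivatives a.e. on it. Hence, for a.e. $\omega$, the germ $h_\omega$ has the same derivative at $s(\omega)$ as the $C^1$ map, and is a local diffeomorphism.

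**Lemma A-7.** *For $\Lambda_t$-a.e. $(\omega,\eta)$, the function $\tilde d(h_\omega x,h_\eta y)$ is constant on a neighborhood of $(s(\omega),s(\eta))$ in $\Sigma_t$.*

*Proof:* Take two pieces, with representations $\Theta_1(x,c_1(x))$ on $E_1$ and $\Theta_2(y,c_2(y))$ on $E_2$. Let $z$ denote analytic local coordinates of $(x,y)\in\Sigma_t$, and put
$$H(z,\gamma_1,\gamma_2)=\tilde d\big(\Theta_1(x,\gamma_1),\Theta_2(y,\gamma_2)\big),\qquad c(z)=(c_1(x),c_2(y)).$$
On $Z'=Z\cap(E_1\times E_2)$ we have $Dc=0$, and Lemma A-5 gives $(\partial_zH)(z,c(z))=0$ a.e.

Suppose $(\partial_z^kH)(z,c(z))=0$ a.e. on $Z'$. This is a $C^1$ function of $z$, so its derivative also vanishes a.e. on $Z'$. Since $Dc=0$ there, that derivative is $(\partial_z^{k+1}H)(z,c(z))$. By induction, for a.e. $z_0\in Z'$, all derivatives of positive order of $H(\cdot,c(z_0))$ vanish at $z_0$. This function is analytic, so it is constant near $z_0$. $\square$

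### A-5 Germs that preserve one distance

The following is a local statement of Beckman–Quarles type for two maps.

**Lemma A-8.** *Let $\varphi,\psi$ be germs of smooth diffeomorphisms at $x_0,y_0$, where $d(x_0,y_0)=t$. Suppose $\tilde d(\varphi x,\psi y)=\tilde t\in\tilde J$ for all nearby $(x,y)\in\Sigma_t$. Then both germs extend to elements of $\mathcal G$, and $\varphi=\pm\psi^*$. They are linear warpings unless $\mathbb M=\mathbb S^m$ and $t=\pi/2$.*

*Proof:* Let $g$ be the metric of $\mathbb M$, and $g_1$ the pullback of the metric of $\tilde{\mathbb M}$ by $\psi$. Let $\Gamma=\nabla^1-\nabla$ be the difference of their Levi-Civita connections, and let $|\cdot|$, $|\cdot|_1$ be their norms on covectors.

Fix $x$ and put $r=d(x,\cdot)$ and $r_1=\tilde d(\varphi x,\psi\,\cdot)$. On the sphere $\{r=t\}$, the function $r_1$ is constant. So $Dr_1=\epsilon\,Dr/|Dr|_1$ there, with a locally constant sign $\epsilon$. For $v$ tangent to this sphere, it follows that
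$$\nabla^2r_1(v,v)=\epsilon\,\nabla^2r(v,v)/|Dr|_1.$$
In constant curvature, $\nabla^2r(v,v)=\kappa\,g(v,v)$ with $\kappa=\operatorname{sn}'t/\operatorname{sn}t$. Likewise, the $g_1$-Hessian of $r_1$ on $v$ is $\tilde\kappa\,g_1(v,v)$. The $g$-Hessian of $r_1$ exceeds its $g_1$-Hessian by $Dr_1(\Gamma(v,v))$. With $\xi=Dr$, we obtain
$$\kappa\,|\xi|\,g(v,v)-\epsilon\tilde\kappa\,|\xi|_1\,g_1(v,v)=\xi(\Gamma(v,v))\quad\text{whenever }\xi(v)=0.\tag{9}$$

Fix $y$ near $y_0$, and let $x$ vary on the sphere of radius $t$ about $y$. By homogeneity, (9) holds for an open cone of covectors $\xi$. Both sides are analytic on the manifold $\{(\xi,v):\xi\ne0,\ \xi(v)=0\}$, which is connected because $m\ge2$. So (9) holds on all of it. The left side is even in $\xi$ and the right side is odd. Hence both vanish.

Suppose $\kappa\ne0$. Choose a $g$-orthonormal basis in which $g_1=\operatorname{diag}(\lambda_i^2)$, with $\lambda_i>0$. Taking the $i$th dual covector and the $j$th vector gives $\kappa=\epsilon\tilde\kappa\lambda_j^2/\lambda_i$ for $i\ne j$. Exchanging $i$ and $j$ shows that all $\lambda_i$ equal $\kappa/(\epsilon\tilde\kappa)$, which does not depend on $y$. Thus $\psi$ is a local isometry after a constant rescaling. Both spaces are complete, simply connected and of constant curvature, so $\psi$ extends to a linear warping.

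Suppose $\kappa=0$. Then $\tilde\kappa=0$, so both spaces are spheres and $t=\tilde t=\pi/2$. The vanishing of the right side of (9) says that $\Gamma(v,v)$ is parallel to $v$. Thus $\psi$ sends geodesics to geodesics. By the local fundamental theorem of projective geometry, it is projective.

In both cases, $\psi$ sends the sphere of radius $t$ about $x$ to a sphere centered at $\psi^*x$. That sphere shares an open piece with a sphere centered at $\varphi x$. Hence $\varphi x=\pm\psi^*x$, and the sign is constant by continuity. $\square$

### A-6 Proofs of the main results

*Proof of Proposition 9:* Fix $t\in I(f)$. By Lemmas A-7 and A-8, for a.e. $\omega\in\Omega_t$ the germ $h_\omega$ extends to an element of $\mathcal G$ of the stated kind, and (3) holds. It depends measurably on $\omega$, because it is determined by its 2-jet.

Apply Lemma A-1 to $h^*_\omega$ and $h_\eta$ modulo sign, extended by a dummy value outside $\Omega_t$. Almost every value on $\Omega_t$ is an atom, so there are countably many values outside a null set.

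Two elements of $\mathcal G$ that agree on a set of positive volume are equal, by analyticity. The maps obtained from two informative distances therefore agree a.e. where both are defined. Since $\Omega_*$ is the union of countably many $\Omega_t$ up to a null set, they combine into one map. $\square$

*Proof of Proposition 8:* Under the first hypothesis there is $t\in I(f)$ with $t<\operatorname{rad}S$. Since $S$ is connected, every $y\in S$ has a point $x\in S$ at distance $t$. Since $S$ is open, $\Omega_t$ has full measure.

Fix such $y$ and $x$. Choose $\bar y\in S$ close to $y$, distinct from it, and also at distance $t$ from $x$. The projection of Section A-1 is a submersion at $(y,x,\bar y)$, and $p>0$ a.e. on $S$. Therefore, over a neighborhood of $(y,\bar y)$, the marginal of the two-step measure has the same null sets as $\mu\otimes\mu$. By (3), $h_\eta=\pm h_{\bar\eta}$ for a.e. pair of pixels over that neighborhood. By Fubini's theorem, $h_\eta$ is a.e. constant up to sign over a neighborhood of $y$.

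Connectedness now gives $h_\omega=\pm h$ a.e. for a single $h\in\mathcal G$, and (3) gives $h=\pm h^*$. If $h$ is projective with matrix $A$, then $A^{-T}$ is a multiple of $A$, so $h$ is orthogonal. This proves (2).

If the sign is constant, then $\tilde f(\lambda d)=f(d)$ for a.e. pair. The distance of two independent points has positive density on $(0,\operatorname{diam}S)$, which gives the claim about $\tilde f$.

Under the second hypothesis, $S$ contains a ball each of whose points is at distance less than $r$ from every point of $S$. Composing $s$ with a diffeomorphism supported in this ball leaves $Y$ unchanged a.e. If the diffeomorphism is not the identity and has compact support in the ball, the result is not of the form (2). $\square$

*Proof of Corollary 10:* (a) By hypothesis, $\Lambda_t\neq0$ for some informative $t$ outside the projective exception. By Proposition 9, there is a linear warping $h$ for which $U=\{\omega\in\Omega_*:h_\omega=\pm h\}$ has positive measure. By (3), $\Lambda_t(U\times U^c)=0$ for all $t\in I(f)$. So $U^c$ is null.

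(b) For any partition, the supports of $p_U$ and $p_V$ cover the support of $p$, so they are at distance less than $\delta$. Hence $\int_0^\delta\Lambda_t(U\times V)\,dt>0$. If $I(f)=J$, use $\int_J\Lambda_t(U\times V)\,dt=\mu(U)\mu(V)>0$.

(c) Suppose the two signs occur on sets $U,V$ of positive measure. Put $a=\min(p_U,1)$. Since $\int a\,M_ta\to\|a\|_2^2$ as $t\to0$, we have $\Lambda_t(U\times U)>0$ for all small $t$. Thus $f(t)=\tilde f(t)$ for a.e. small $t$.

By connectedness, the supports of $p_U$ and $p_V$ meet. So every interval $(0,\delta)$ contains a set of positive measure on which $\Lambda_t(U\times V)>0$. For a.e. such $t$ we have $f(t)=\tilde f(\pi-t)$. Hence $\tilde f(0+)=\tilde f(\pi-)$, a contradiction. $\square$

## REFERENCES

[1] A. Censi and D. Scaramuzza. "Calibration by correlation using metric embedding from non-metric similarities". In: *IEEE Trans. on Pattern Analysis and Machine Intelligence* 35.10 (2013).

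[2] E. Grossmann, J. A. Gaspar, and F. Orabona. "Discrete camera calibration from pixel streams". In: *Computer Vision and Image Understanding* 114.2 (2010).

[3] M. Kleindessner and U. von Luxburg. "Uniqueness of ordinal embedding". In: *Conference on Learning Theory*. 2014.

[4] E. Arias-Castro. "Some theory for ordinal embedding". In: *Bernoulli* 23.3 (2017).

[5] E. Arias-Castro, C. Berenfeld, and D. Kane. "Theoretical foundations of ordinal multidimensional scaling, including internal unfolding and external unfolding". arXiv:2310.00211.

[6] E. Coda and E. Arias-Castro. "Theoretical foundations of ordinal spherical multidimensional scaling". arXiv:2609.07852.

[7] T. Le Gouic. "Recovering metric from full ordinal information". arXiv:1506.03762.

[8] F. S. Beckman and D. A. Quarles. "On isometries of Euclidean spaces". In: *Proc. Amer. Math. Soc.* 4 (1953).

[9] J. Heitzig. "A characterization of similarity maps between Euclidean spaces related to the Beckman–Quarles theorem". arXiv:math/0203233.

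[10] O. Perrin and W. Meiring. "Identifiability for non-stationary spatial structure". In: *J. Applied Probability* 36 (1999).

[11] E. Araya and Y. De Castro. "Latent distance estimation for random geometric graphs". In: *Advances in Neural Information Processing Systems*. 2019.

[12] J. Mycielski. "Independent sets in topological algebras". In: *Fundamenta Mathematicae* 55 (1964).

[13] C. Borgs, J. Chayes, and L. Lovász. "Moments of two-variable functions and the uniqueness of graph limits". In: *Geometric and Functional Analysis* 19 (2010).

[14] A. Járai. *Regularity Properties of Functional Equations in Several Variables*. Springer, 2005.

[15] D. J. Newman. "A simple proof of Wiener's $1/f$ theorem". In: *Proc. Amer. Math. Soc.* 48 (1975).

[16] S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.

[17] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

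[18] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
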